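# ADAPTIVE COMPRESSED SENSING FROM UNIONS OF SUBSPACES: A LOCAL NULL SPACE PROPERTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed measurement matrix admits an instance optimal decoder for a union of subspaces $\Sigma$ exactly when it has a null space property relative to $\Sigma+\Sigma$. We ask what replaces this condition when each linear measurement may depend on the previous outcomes, while the guarantee must still hold for every signal. For arbitrary norms, the answer is a local null space property, in which the matrix may change with a base point. For the $\ell_2$ norm we determine the optimal constant up to an absolute factor, once the number $m$ of measurements is above the usual compressed sensing threshold. Its inverse square is the smallest fraction of variance that $m$ principal components explain, over all random signals in $\Sigma$. The gain from adaptivity can be exponential. For piecewise constant signals of length $d$ with one jump, $\ell_2$-$\ell_2$ instance optimality takes $\Theta(d)$ fixed measurements and $\Theta(\log d)$ adaptive ones.

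***Index Terms***— Instance optimality, adaptive measurements, null space property, union-of-subspaces, cosparse model

## 1. INTRODUCTION

An instance optimal decoder recovers every signal with an error proportional to its distance from a model. Cohen *et al* [1] characterized the matrices that admit such a decoder for sparse vectors. Peleg, Gribonval and Davies [2] did the same for any finite union of subspaces (UoS)

$$\Sigma=V_1\cup\dots\cup V_N\subset\mathbf R^d,\qquad 1\le\dim V_i\le k,$$

and any linear feature $Ax$ of the signal. Up to a factor 2 in the constant, a matrix $M$ admits an instance optimal decoder if and only if it has the null space property (NSP)

$$\|Ah\|_X\le C\,d(h,\Sigma+\Sigma)_Y,\qquad\forall h\in\operatorname{Ker}M.\tag{1}$$

Here $d(\cdot,\cdot)_Y$ is the distance in the norm $Y$. For $A=I$ and $X=Y=\ell_2$, they deduce that $M$ needs $d/C^2$ rows whenever $\Sigma+\Sigma$ contains an orthonormal basis. Bourrier *et al* [3] extended both results to general models, and found this obstruction in a long list of them.

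The set $\Sigma+\Sigma$ appears because one matrix has to separate all pairs of model vectors. Is it still the relevant set if the measurements are taken one after another?

An *adaptive scheme* with $m$ measurements observes $g_1^Tx,\dots,g_m^Tx$, where each $g_j$ is a deterministic function of the earlier outcomes. It then returns a function $\Delta(x)$ of the outcomes. It is *instance optimal* with constant $C$ if

$$\|\Delta(x)-Ax\|_X\le C\,d(x,\Sigma)_Y,\qquad\forall x\in\mathbf R^d.\tag{2}$$

For sparse vectors the question hardly arises. The measurements that a scheme takes at $x=0$ satisfy (1) with $\Sigma$ in place of $\Sigma+\Sigma$, so they already form a good fixed matrix for half the sparsity. For a general UoS, however, $\Sigma+\Sigma$ can be much richer than $\Sigma$.

Deterministic adaptivity is known to gain at most a factor 2 in the worst-case error over symmetric convex classes. See Krieg *et al* [4] for this and for bounds on general convex classes. The gains of Indyk *et al* [5] in sparse recovery concern randomized schemes, which succeed with high probability on each signal.

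Closest in spirit to our work are two results of learning theory. Hegedűs [6] characterizes membership query complexity through certificates, and Feldman [7] characterizes statistical query complexity through tests against one reference distribution. We borrow their pattern of proposing a reference point and testing it. In those settings the answers are exact or have a prescribed tolerance. In (2) the model error has unknown size and is shared by all the measurements. We know of no earlier characterization of (2) for a general UoS.

In Section 2 we show that (2) is equivalent to a local version of (1), for all $A$, $X$ and $Y$. Section 3 contains our main result, a formula for the optimal $\ell_2$-$\ell_2$ constant. In Section 4 we apply it to cosparse models, where the gain is exponential for finite differences with one jump, while the obstruction persists for well-conditioned operators. Throughout, $d\ge2$, logarithms are natural, and the constants in $O(\cdot)$ are absolute.

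## 2. LOCAL NULL SPACE PROPERTY AND ADAPTIVE INSTANCE OPTIMALITY

We say that $\Sigma$ has the *local NSP* with $t$ rows and constant $C$ if for every $w\in\mathbf R^d$ there is a matrix $M_w$, with at most $t$ rows, such that

$$\|Ah\|_X\le C\,d(w+h,\Sigma)_Y,\qquad\forall h\in\operatorname{Ker}M_w.\tag{3}$$

Eq. (1) says that a single matrix satisfies (3) for all $w\in\Sigma$. Adaptivity thus exchanges the two quantifiers, and lets the base point leave the model.

**Theorem 1.** *For every matrix $A$ and all norms $X,Y$ the following hold.*

*I. If an adaptive scheme with $m$ measurements satisfies (2), then $\Sigma$ has the local NSP with $m+1$ rows and constant $2C$. When $X=\ell_2$ the constant is $C$.*

*II. If $\Sigma$ has the local NSP with $t$ rows and constant $C$, then an adaptive scheme with $O\big((t+\log d)(k\log d+\log N)\big)$ measurements is instance optimal with constant $257C$.*

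The proof needs three lemmas. The first one chooses the base point. It finds $w$ such that any discrepancy between $x$ and $w$ is matched by a comparable discrepancy between $x$ and a fixed fraction of the candidates. The point is built from directional medians, as in the mean estimators of Lugosi and Mendelson [8]. The random scaling in the proof is the precision sampling of Andoni *et al* [9].

**Lemma 1.** *Let $\mu$ be a finitely supported probability measure on a normed space of dimension at most $d$. There are a point $w$ and linear functionals $f_1,\dots,f_q$ of norm at most 1, with $q=O(\log d)$, that have the following property. For every point $x$ and every linear functional $f$ of norm at most 1, the inequality*

$$|f(x-w)|\le128\max\big\{|f(x-z)|,\,|f_1(x-z)|,\dots,|f_q(x-z)|\big\}\tag{4}$$

*holds on a set of $z$ of measure at least $1/24$. If the norm is Euclidean, one can take $q=1$.*

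*Proof.* Let $a(f)$ be a median of $f$ under $\mu$. The function

$$w\mapsto\sup_{\|f\|\le1}\big(f(w)-a(f)\big)$$

is nonnegative, Lipschitz and coercive. Let $w$ minimize it, and let $\tau$ be the minimum.

Given $x$ and $f$, change the sign of $f$ if needed so that $s=f(w-x)\ge0$. At least half of the mass has $f(z)\ge a(f)\ge f(w)-\tau$, and hence $f(z-x)\ge s-\tau$. This proves (4) when $s\ge2\tau$. It remains to assume $\tau>0$ and to find $f_1,\dots,f_q$ such that

$$\mu\Big\{z:\max_b|f_b(x-z)|\ge\tau/64\Big\}\ge1/24,\qquad\forall x.\tag{5}$$

The half-spaces $\{v:f(v)\le a(f)+\tau/2\}$, with $\|f\|\le1$, have no common point. By compactness and Helly's theorem, at most $d+1$ of them already have none. Farkas' lemma then gives at most $d+1$ functionals $\varphi_j$ of norm at most 1, and a probability vector $(p_j)$, with

$$\sum_jp_j\varphi_j=0,\qquad\sum_jp_j\,a(\varphi_j)<-\tau/2.$$

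Consequently, for every $z$,

$$S(z)\doteq\sum_jp_j\big(\varphi_j(z)-a(\varphi_j)\big)_+>\tau/2.$$

Draw $z'$ from $\mu$ and keep only the terms with $\varphi_j(z')\le a(\varphi_j)$. The resulting sum lies in $[0,S(z)]$ and has mean at least $S(z)/2$. It is therefore at least $S(z)/4$ with probability at least $1/3$. Put $\theta=\tau/16$. For independent $z,z'$ with law $\mu$, the vector $v=z-z'$ thus satisfies

$$\sum_jp_j|\varphi_j(v)|\ge2\theta\tag{6}$$

with probability at least $1/3$. We now construct random functionals of norm at most 1 such that, for each $v$ satisfying (6),

$$\Pr\Big[\max_b|f_b(v)|\ge\theta/2\Big]\ge1/4.\tag{7}$$

In the Euclidean case let $G=\sum_j\sqrt{p_j}\,\gamma_j\varphi_j$, with independent standard Gaussians $\gamma_j$. The standard deviation of $G(v)$ is at least $2\theta$, so $\Pr[|G(v)|\ge\theta]>0.6$. Also $\mathbf E\|G\|^2\le1$, so $\Pr[\|G\|>2]\le1/4$. Hence $f_1=G/\max(2,\|G\|)$ satisfies (7).

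In general let $c_j=\min(1,p_j/\xi_j)$, with independent $\xi_j$ uniform on $(0,1)$. The indices with $|\varphi_j(v)|\ge\theta$ contribute at least $\theta$ to (6). For each of them, the event $c_j|\varphi_j(v)|\ge\theta$ has probability $\min(1,p_j|\varphi_j(v)|/\theta)$. So one of these events occurs with probability at least $1-1/e$. Moreover,

$$\mathbf E\sum_jc_j=\sum_jp_j\big(1+\log(1/p_j)\big)\le H\doteq1+\log(d+1).$$

With probability at least $1-1/e-1/8>1/2$, one of the events occurs and also $\sum_jc_j\le8H$.

If $\sum_jc_j>8H$, take all $f_b=0$. Otherwise, split the indices into at most $16H+1$ groups, in each of which the $c_j$ sum to at most 1. This is done by repeatedly merging two groups whose sums are at most $1/2$. Let $f_b$ be the sum of $\pm c_j\varphi_j$ over group $b$, with independent uniform signs. If $j$ lies in group $b$, then for any values of the other signs, one of the two signs of $j$ gives $|f_b(v)|\ge c_j|\varphi_j(v)|$. This proves (7).

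By averaging, some realization has $\max_b|f_b(z-z')|\ge\theta/2$ on a set of pairs of measure at least $1/12$. Whatever $x$ is, one member of each such pair lies in the set in (5). A union bound gives (5). □

The second lemma provides the initial measurements. It is a standard rounding of a semidefinite relaxation, of the kind used in [10].

**Lemma 2.** *Let $0\preceq W\preceq I$ and $\operatorname{tr}W\le m$, and suppose that $\|z\|_2^2\le L^2z^TWz$ on $\Sigma$. Then some matrix $M^0$ with $O(m+k+\log N)$ rows satisfies $\|z\|_2\le8L\,d(z,\operatorname{Ker}M^0)_2$ on $\Sigma$.*

*Proof.* Take $M^0=GW^{1/2}$, where $G$ is an $n\times d$ standard Gaussian matrix and $n$ is a large multiple of $m+k+\log N$. The least singular value of an $n\times k$ Gaussian matrix is below $\sqrt n-\sqrt k-u$ with probability at most $e^{-u^2/2}$ [11]. Applying this on each $W^{1/2}V_i$, with probability above $1/2$ we have $\|M^0z\|_2\ge\frac12\sqrt n\,\|W^{1/2}z\|_2$ on $\Sigma$.

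The Chevet–Gordon inequality [12] gives $\mathbf E\|M^0\|\le\sqrt n\,\|W^{1/2}\|+\sqrt{\operatorname{tr}W}\le2\sqrt n$. So $\|M^0\|\le4\sqrt n$ with probability at least $1/2$. Fix $G$ with both properties and use $d(z,\operatorname{Ker}M^0)_2\ge\|M^0z\|_2/\|M^0\|$. □

The third lemma replaces $\Sigma$ by finite sets, without knowledge of the model error.

**Lemma 3.** *Suppose that $\|z\|_Y\le C_0\,d(z,\operatorname{Ker}M^0)_Y$ on $\Sigma$. Put $B=2C_0+1$ and $\eta_i=d(x,V_i)_Y$. From $M^0x$ one can compute points $u_i\in V_i$ with $\|x-u_i\|_Y\le B\eta_i$. Given also numbers $0\le s_i\le\|x-u_i\|_Y$, one can compute a set $U\subset\Sigma$ with $|U|\le N(1+2B^2)^k$ such that, for each $i$,*

$$s_i\le\eta_i\qquad\text{or}\qquad d(x,U)_Y\le2\eta_i.\tag{8}$$

*Proof.* Let $u_i$ minimize $d(x-u,\operatorname{Ker}M^0)_Y$ over $u\in V_i$. Let $z_i$ be a point of $V_i$ nearest to $x$. Then $d(z_i-u_i,\operatorname{Ker}M^0)_Y\le2\eta_i$. Hence $\|z_i-u_i\|_Y\le2C_0\eta_i$ and $\|x-u_i\|_Y\le B\eta_i$.

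For each $i$, put in $U$ an $(s_i/B)$-net of the ball of $V_i$ with center $u_i$ and radius $Bs_i$. The volume bound gives the stated size. If $\eta_i<s_i$, this ball contains $z_i$, so $d(x,U)_Y\le\eta_i+s_i/B\le2\eta_i$. □

*Proof of Theorem 1.* We start with necessity. Run the scheme on $w$, and let $y=\Delta(w)-Aw$. Choose a functional $\psi$ of norm 1 with $\psi(y)=\|y\|_X$. Let the rows of $M_w$ be the $m$ measurements of this run, together with $\psi\circ A$.

For $h\in\operatorname{Ker}M_w$, the run on $w+h$ is the same as the run on $w$. Therefore

$$\|y-Ah\|_X\le C\,d(w+h,\Sigma)_Y.$$

Since $\|y\|_X=\psi(y-Ah)\le\|y-Ah\|_X$, the triangle inequality gives (3) with $2C$. If $X=\ell_2$, then $Ah\perp y$, which gives (3) with $C$.

For sufficiency, we first describe a procedure on a finite set $U\subset\Sigma$. While some points of $U$ remain, it repeats three steps.

1. Apply Lemma 1, in the norm $Y$, to the uniform measure on the remaining points. Measure $f_1(x),\dots,f_q(x)$ and $M_wx$.
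2. Find $e$ of least $Y$ norm with $M_we=M_w(x-w)$. Record the estimate $A(w+e)$ and its score $s=\|e\|_Y$.
3. By duality, find a functional $f$ of norm at most 1 in the row space of $M_w$ with $f(x-w)=s$. Remove all points $z$ that satisfy (4).

These steps use only measured quantities. Applying (3) to $h=x-w-e$ shows that each recorded estimate satisfies

$$\|A(w+e)-Ax\|_X\le C\,d(x-e,\Sigma)_Y\le C\big(d(x,\Sigma)_Y+s\big).\tag{9}$$

Each pass removes at least $1/24$ of the remaining points, so there are $O(1+\log|U|)$ passes. The pass that removes $z$ has $s\le128\|x-z\|_Y$. Hence the least score is at most $128\,d(x,U)_Y$.

By John's theorem we may choose coordinates with $\|\cdot\|_2\le\|\cdot\|_Y\le\sqrt d\,\|\cdot\|_2$. Lemma 2 with $W=I/d$ then supplies the hypothesis of Lemma 3, with $C_0=8d$ and $O(k+\log N)$ rows. Measure $M^0x$ and run the procedure on $\{u_1,\dots,u_N\}$. Let $s^0$ be the least score. Apply Lemma 3 with all $s_i=s^0/128$, and run the procedure on the resulting set $U$.

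By (8) for a subspace nearest to $x$, one of the two runs has a score of at most $256\,d(x,\Sigma)_Y$. Return the estimate with the least score. Eq. (9) gives the constant $257C$, and $\log|U|=O(k\log d+\log N)$ gives the number of measurements. □

## 3. THE OPTIMAL CONSTANT FOR $X=Y=\ell_2$

From now on $A=I$ and all norms are Euclidean. In this case the product in Theorem 1 can be replaced by a sum, and the local NSP by a spectral quantity.

For a positive semidefinite matrix $S$, let $\|S\|_{(m)}$ be the sum of its $m$ largest eigenvalues. By Ky Fan's principle, it is the maximum of $\operatorname{tr}(WS)$ over

$$\mathcal W_m\doteq\{W:0\preceq W\preceq I,\ \operatorname{tr}W\le m\}.$$

Define

$$\Gamma_m\doteq\sup_Z\left(\frac{\operatorname{tr}\operatorname{Cov}Z}{\|\operatorname{Cov}Z\|_{(m)}}\right)^{1/2},\tag{10}$$

where $Z$ ranges over nonconstant, finitely supported random vectors in $\Sigma$. Thus $m$ principal components explain at least a fraction $\Gamma_m^{-2}$ of the variance of every such $Z$. For $m\le n\le d$ we have

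$$1\le\Gamma_n\le\Gamma_m\le\sqrt{n/m}\;\Gamma_n.\tag{11}$$

Suppose that a scheme with $m<d$ measurements has constant $C$. Some $h\ne0$ gives the same run as $x=0$, where the output is 0, so $C\ge1$. Fix $w$, and let $P$ be the orthogonal projection onto the row space of the matrix $M_w$ from Theorem 1. We claim that

$$\|z-w\|\le C\,\|P(z-w)\|,\quad\forall z\in\Sigma,\qquad\text{where }\operatorname{rank}P\le m+1.\tag{12}$$

Put $v=z-w$ and $v'=v-Pv$. If $v'=0$ the claim is clear. Otherwise $h=(\|v\|^2/\|v'\|^2)\,v'$ lies in $\operatorname{Ker}M_w$ and satisfies $\|h-v\|/\|h\|=\|Pv\|/\|v\|$, so (3) gives (12).

Now take $w=\mathbf EZ$, square (12) and average over $z=Z$. This gives $C\ge\Gamma_{m+1}$. Our main result is that this bound is attained up to an absolute factor.

**Theorem 2.** *For every $1\le m<d$ there is an adaptive scheme with*

$$O\big(m+\log N+k\log(2\Gamma_m)\big)$$

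*measurements that is $\ell_2$-$\ell_2$ instance optimal with constant $O(\Gamma_m)$. It returns the orthogonal projection of $x$ onto the span of its measurement vectors.*

*Consequently, there is an absolute constant $K$ such that the optimal constant $C_m$ for $m$ adaptive measurements satisfies*

$$\frac{\Gamma_m}{\sqrt2}\le C_m\le K\,\Gamma_m\qquad\text{whenever}\quad m\ge K\big(\log N+k\log(2\Gamma_m)\big).\tag{13}$$

The scheme never measures a whole matrix $M_w$. It takes three measurements per base point and then moves on. Orthogonality lets the evidence gathered at different base points add up.

*Proof.* Put $L=\sqrt2\,\Gamma_m$.

*Step 1: a relaxed local NSP.* We show that for every $w$ there is $W_w\in\mathcal W_m$ with

$$\|z-w\|^2\le L^2(z-w)^TW_w(z-w),\qquad\forall z\in\Sigma.\tag{14}$$

Let $Z$ be finitely supported in $\Sigma$, and let $b=\mathbf EZ-w$. The matrix $S=\mathbf E(Z-w)(Z-w)^T$ equals $\operatorname{Cov}Z+bb^T$. Therefore

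$$\operatorname{tr}S\le\Gamma_m^2\|\operatorname{Cov}Z\|_{(m)}+\|b\|^2\le L^2\|S\|_{(m)}.$$

Given a probability vector $p$ on a finite subset of $\Sigma\setminus\{w\}$, apply this to the law proportional to $p(z)/\|z-w\|^2$. We obtain

$$\max_{W\in\mathcal W_m}\sum_zp(z)\frac{(z-w)^TW(z-w)}{\|z-w\|^2}\ge L^{-2}.$$

The minimax theorem gives (14) on that finite subset. Compactness of $\mathcal W_m$ gives it on all of $\Sigma$.

*Step 2: one round.* Let $F$ be the span of the vectors measured so far, and let $P$ be the orthogonal projection onto $F$. The scheme knows $Px$, and hence the residuals

$$r(z)=\|P(x-z)\|\le\|x-z\|.$$

If $F=\mathbf R^d$ it can stop. Otherwise, let $\mu$ be any finitely supported probability measure on $\Sigma$. We will choose three new measurements. Denote the enlarged span, projection and residual by $F'$, $P'$ and $r'$, and put

$$\delta(z)^2=r'(z)^2-r(z)^2=\|(P'-P)(x-z)\|^2.$$

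We claim that, whatever the outcomes, a set of $z$ of measure at least $1/48$ satisfies

$$d(z,F')\le K_1L\big(r(z)+\sqrt m\,\delta(z)\big),\qquad K_1=25800.\tag{15}$$

Apply the Euclidean case of Lemma 1 in $F^\perp$, to the image of $\mu$ under $I-P$. It gives a point $w'$ and a vector $f_1$, both in $F^\perp$. Put $w=Px+w'$, and let $g$ be a centered Gaussian vector with covariance $W_w$. Consider the inequalities

$$\|z-w\|\le100L\,|g^T(z-w)|,\qquad|g^TP(z-w)|\le100\,r(z).\tag{16}$$

For a fixed $z$, the first fails with probability at most $0.008$, by (14). The second fails with probability at most $10^{-4}$, because $P(z-w)=P(z-x)$ and $W_w\preceq I$. By Markov's inequality, the set where (16) fails has measure above $1/48$ with probability less than $1/2$. Also $\Pr[\|g\|>2\sqrt m]\le1/4$.

We can therefore fix $g$ with $\|g\|\le2\sqrt m$ such that (16) holds outside a set of measure at most $1/48$. This choice depends only on known quantities, so the scheme remains deterministic.

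Measure the vectors $w'$, $f_1$ and $f=(I-P)g/(2\sqrt m)$. Then $w\in F'$. Both $f$ and $f_1$ lie in the unit ball of $F'\cap F^\perp$, so $|f^T(x-z)|$ and $|f_1^T(x-z)|$ are at most $\delta(z)$.

Apply (4) at the point $(I-P)x$. On a set of measure at least $1/24$ it gives $|f^T(x-w)|\le128\,\delta(z)$, and hence $|f^T(z-w)|\le129\,\delta(z)$. Where (16) also holds,

$$d(z,F')\le\|z-w\|\le100L\big(100\,r(z)+2\sqrt m\cdot129\,\delta(z)\big).$$

This proves the claim.

*Step 3: a finite set.* Let $U\subset\Sigma$ be finite. We use multiplicative weights [13]. Give every point weight 1. In each round, apply Step 2 to the normalized weights, and halve the weight of every point that satisfies (15). The scheme can check (15) from its measurements.

Each round multiplies the total weight by at most $1-1/96$. After $\lceil96(m+\log|U|)\rceil$ rounds the total is at most $e^{-m}$. So every $z\in U$ has satisfied (15) in at least $m$ rounds.

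The values of $\delta(z)^2$ in these rounds sum to at most the final value of $r(z)^2$. In one of them, therefore, $\sqrt m\,\delta(z)$ is at most the final residual. Since $r(z)$ only increases and $d(z,F)$ only decreases, we end with

$$d(z,F)\le2K_1L\,r(z),\qquad\forall z\in U.\tag{17}$$

*Step 4: the whole model.* By (14) at $w=0$ and Lemma 2, we can apply Lemma 3 with $C_0=8L$ and $B=16L+1$. Measure $M^0x$ and run Step 3 on $\{u_1,\dots,u_N\}$. Set $s_i=r(u_i)$, form the set $U$ of Lemma 3, and run Step 3 on $U$. Return $Px$, whose error is $d(x,F)$.

Let $V_i$ be a subspace nearest to $x$, at distance $\eta$. If $s_i\le\eta$, then (17) for the first run gives

$$d(x,F)\le\|x-u_i\|+d(u_i,F)\le(B+2K_1L)\,\eta.$$

Otherwise (8) gives $z\in U$ with $\|x-z\|\le2\eta$, and (17) for the second run gives

$$d(x,F)\le\|x-z\|+2K_1L\,r(z)\le2(1+2K_1L)\,\eta.$$

In both cases the constant is $O(\Gamma_m)$. Since $\log|U|=O(\log N+k\log(2\Gamma_m))$, the number of measurements is as stated.

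Finally, the lower bound in (13) follows from $C_m\ge\Gamma_{m+1}$ and (11). For the upper bound, use the scheme with $\lceil\varepsilon m\rceil$ in place of $m$, for a small absolute $\varepsilon$. By (11) this increases $\Gamma$ by a factor of at most $\varepsilon^{-1/2}$. If $K$ is large enough, the scheme then takes at most $m$ measurements. □

Some condition on $m$ is needed in (13). If $m<\dim V_i$, a nonzero vector of $V_i$ gives the same run as 0, and no constant is possible. The term $\log N$ is needed as well. Take $d=2m$, and let $\Sigma$ consist of the lines through an $\varepsilon$-net of the sphere. Then $\log N\le2m\log(3/\varepsilon)$ and $\Gamma_m\le\sqrt2$, while the run at $x=0$ shows that $C_m\ge1/\varepsilon$.

## 4. COSPARSE ANALYSIS MODELS

We now apply Theorem 2 to the two kinds of analysis operators discussed in [2].

The first is the finite difference operator, which we take on a path: $(\Omega_{DIF}x)_j=x_{j+1}-x_j$. A *jump* of $x$ is an index $j$ where this is nonzero. For an integer $2\le D\le d$, let $\Sigma^D$ be the set of signals whose jumps are at least $D$ apart. For $D=d$ this is the cosparse model $\{x:\|\Omega_{DIF}x\|_0\le1\}$.

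Separation of jumps is known to help in non-uniform recovery by total variation minimization [14]. Under random noise, a change point can be located with logarithmically many adaptive queries [15]. The next result holds for all signals simultaneously.

**Theorem 3.** *For $\ell_2$-$\ell_2$ instance optimality with respect to $\Sigma^D$, the following hold.*

*I. A fixed matrix with constant $C\ge1$ needs at least $d/C^2$ rows.*

*II. An adaptive scheme attains an absolute constant with $O\big(\frac dD\log D\big)$ measurements.*

*III. An adaptive scheme with constant $C\ge1$ needs at least $\frac{d\log_4D}{9DC^2}-1$ measurements.*

*Proof.* Write $\mathbf 1_{(a,b]}$ for the indicator vector of the indices $a<i\le b$. Each canonical basis vector equals $\mathbf 1_{(0,i]}-\mathbf 1_{(0,i-1]}$, so it lies in $\Sigma^D+\Sigma^D$. Part I is therefore the bound of [2] quoted in Section 1.

For part II, we have $k\le d/D+2$ and $N\le(D+1)^{\lceil d/D\rceil}$. By Theorem 2, it suffices to show that $\Gamma_m\le\sqrt2$ for some $m=O(\frac dD\log D)$.

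Let $Z$ be a random vector in $\Sigma^D$ with mean $w$. Let $z_0$ be a point of $\Sigma^D$ nearest to $w$, so that $\|z-z_0\|\le2\|z-w\|$ on $\Sigma^D$. Cut $(0,d]$ at the multiples of $D$ and at the jumps of $z_0$. This gives $O(d/D)$ segments $(a,b]$. On each of them $z_0$ is constant, and any $z\in\Sigma^D$ has at most one jump $j$ with $a<j<b$.

Define $n_0=0$ and $n_{i+1}=n_i+\max(1,\lfloor n_i/4\rfloor)$. Cut each segment at those points $a+n_i$ and $b-n_i$ that fall inside it. This gives $O(\log D)$ cells per segment. Let $E$ be the space of signals that are constant on every cell.

Suppose that $z$ has a jump of height $\beta$ at a point $j$ strictly inside a cell, and put $\rho=\min(j-a,b-j)$. The cell has length at most $\rho/4$. The segment therefore contributes at most $\beta^2\rho/16$ to $d(z,E)^2$. Since $z_0$ is constant there, its contribution to $\|z-z_0\|^2$ is at least

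$$\beta^2\,\frac{(j-a)(b-j)}{b-a}\ge\frac{\beta^2\rho}2.$$

Segments without such a jump contribute nothing to $d(z,E)^2$. Summing over segments,

$$d(z-w,\,E+\mathbf Rw)^2\le d(z,E)^2\le\tfrac18\|z-z_0\|^2\le\tfrac12\|z-w\|^2.$$

So the space $E+\mathbf Rw$, of dimension $O(\frac dD\log D)$, captures half of the variance of $Z$. This proves part II.

For part III we may assume $m<d$. Let $w=\sum_j\mathbf 1_{(2Dj,\,d]}$, summed over the integers $j\ge0$ with $2Dj+D\le d$. There are at least $d/(3D)$ such $j$. For each of them and each integer $i\ge0$ with $4^i\le D$, the vector $w-\mathbf 1_{(2Dj,\,2Dj+4^i]}$ lies in $\Sigma^D$.

Normalize the differences between these vectors and $w$. We get $n\ge\frac d{3D}\log_4D$ unit vectors. Their inner products are $2^{-|i-i'|}$ for the same $j$ and 0 otherwise, so their Gram matrix has norm at most 3. Summing the square of (12) over them gives $n/C^2\le3(m+1)$. □

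The second kind of operator has its rows in general position. For these, the frame constant that enters the lower bound of [2] was left uncontrolled. A Cauchy–Binet identity, familiar from volume sampling [16], shows that conditioning controls the obstruction, and that adaptivity cannot remove it.

**Corollary 1.** *Let $\Omega$ have $d$ columns, rank $d$ and condition number $\kappa$. Let $\Sigma$ be the set of vectors orthogonal to at least $\ell$ rows of $\Omega$, where $\ell\le d-1$. Then $C_m\ge\kappa^{-1}\sqrt{d/(m+1)}$ for all $m<d$.*

*Proof.* For a set $\Lambda$ of $d-1$ rows, let $n_\Lambda$ be the vector such that $n_\Lambda^Tv$ is the determinant of $\Omega_\Lambda$ with the row $v^T$ appended. Then $n_\Lambda\in\Sigma$. By the Cauchy–Binet formula,

$$\sum_\Lambda(n_\Lambda^Tv)^2=\det(\Omega^T\Omega+vv^T)-\det(\Omega^T\Omega)=\det(\Omega^T\Omega)\;v^T(\Omega^T\Omega)^{-1}v.$$

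Let $Z=\pm n_\Lambda$, with $\Lambda$ and the sign uniform. Its covariance is proportional to $(\Omega^T\Omega)^{-1}$. Hence $\Gamma_{m+1}^2\ge d/((m+1)\kappa^2)$, and we conclude by $C_m\ge\Gamma_{m+1}$. □

## 5. CONCLUSIONS

With adaptive measurements, instance optimality for a finite union of subspaces is governed by a null space property at one base point at a time. In $\ell_2$, and above the threshold in (13), the only obstruction is a random signal in the model whose variance is spread over many principal components. The known obstruction, an orthonormal basis in $\Sigma+\Sigma$, no longer suffices, and signals with one jump show an exponential gap between the two settings.

Our schemes assume exact measurements and are not claimed to be computationally efficient. We have not optimized their constants. We do not know whether the product in Theorem 1 is necessary for some norms, or whether $k\log(2\Gamma_m)$ in Theorem 2 can be replaced by $k$.
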